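# THE WORST-CASE RATE OF PRIMAL RECOVERY IN THE INEXACT PROXIMAL BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's inexact proximal bundle method recovers $\epsilon$-optimal solutions of convex programs from Lagrangian subproblems solved with an unknown accuracy $\epsilon$. We bound, from both sides, the number of oracle calls it needs to pass its primal-dual stopping test with tolerance $\tau$. The worst case is taken over normalized programs of all dimensions, with the method started at zero with unit stepsize and stepsize bound. For exact oracles this number is $\Theta(\tau^{-7})$. Up to a logarithm, the same holds if $\epsilon\le\kappa\tau/800$, where $\kappa$ is the descent parameter. If $\epsilon\ge20\tau$ and $\kappa\le1/2$, the number is $\exp(\Theta(1/(\kappa\tau)))$, and the lower bound holds even when all linearizations are stored. A modified test needs only $\tau^{-O(1/\kappa)}$ calls. For $\kappa\le10^{-3}$ and fixed $\epsilon\in(0,1/2]$, no way of forming convex combinations of the subproblem solutions improves the order of this exponent.

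**Key words.** nondifferentiable optimization, proximal bundle methods, inexact oracles, Lagrangian relaxation, primal recovery, lower bounds

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction

We study Lagrangian relaxation of the program

$$\psi_0^{\max}:=\max\ \psi_0(z)\quad\text{s.t.}\quad\psi_j(z)\ge0,\ j=1\colon n,\quad z\in Z,\tag{1.1}$$

where $Z$ is compact and convex and each $\psi_j$ is concave and upper semicontinuous. Let $\psi:=(\psi_1,\dots,\psi_n)$. We call (1.1) *normalized* if it is feasible and $0\le\psi_0\le1$, $|\psi|\le1$ on $Z$, where $|\cdot|$ is the Euclidean norm. No constraint qualification is assumed. The dual function

$$f(y):=\max\{\psi_0(z)+\langle y,\psi(z)\rangle:z\in Z\},\qquad y\in S:=\mathbb R^n_+,$$

is accessed through an *$\epsilon$-oracle*, which for $y\in S$ returns $z(y)\in Z$ with

$$f_y:=\psi_0(z(y))+\langle y,\psi(z(y))\rangle\ge f(y)-\epsilon.\tag{1.2}$$

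We seek a *$\tau$-solution*, i.e., a point $z\in Z$ with $\psi_0(z)\ge\psi_0^{\max}-\epsilon-\tau$ and $\psi_j(z)\ge-\tau$ for $j=1\colon n$. Throughout, $0\le\epsilon\le1$ and $0<\tau\le10^{-3}$.

The method of Kiwiel [Kiw06] does not need to know $\epsilon$. When its model is inconsistent with the value at the prox center, it multiplies the stepsize by 10. This device, now called *noise attenuation*, has become standard [OSL14]. By [Kiw06, Thms. 5.2 and 5.4], the method's record primal solutions approach the $\epsilon$-optimal set even without Lagrange multipliers, and its primal-dual stopping test is eventually met for each $\tau>0$. No rate is given there.

This paper shows how far those theorems can be quantified. Let $N(\epsilon,\tau)$ be the largest number of oracle calls made before the test is met, over all $n$, all normalized programs, all $\epsilon$-oracles, and all runs of the method as specified in section 2. Let $\kappa\in(0,1)$ be the descent parameter. We prove the following.

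* For fixed $\kappa$, $N(0,\tau)=\Theta(\tau^{-7})$. If $\epsilon\le\kappa\tau/800$, then $N(\epsilon,\tau)=O(\tau^{-7}\ln(1/\tau))$.
* If $\epsilon\ge20\tau$ and $\kappa\le1/2$, then $\ln N(\epsilon,\tau)=\Theta(1/(\kappa\tau))$, with absolute constants. The lower bound holds for *every* run on a suitable linear program, and the record solution stays infeasible by more than $\tau/2$ throughout that time.
* If old primal aggregates are tested against the current dual value, $O((1-\kappa)^{-2}\tau^{-C/\kappa})$ calls suffice, with $C$ absolute. Conversely, if $\kappa\le10^{-3}$ and $60\tau\le\epsilon\le1/2$, the convex hull of the first $0.1(\epsilon/(60\tau))^{1/(50\kappa)}$ oracle answers may contain no $\tau$-solution.

Thus, for $\kappa\le1/2$, any fixed positive error changes the worst-case rate after $k$ iterations from $k^{-1/7}$ to $1/\ln k$. The cause is a feedback loop: a larger stepsize lets the center move farther from the origin, and a more distant center lets the same small error trigger another increase. The problem class itself is not that hard, since the averaged subgradient method needs only $O(\tau^{-3})$ calls for every $\epsilon$ (Remark 3.5).

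Our results relate to earlier work as follows.

First, for exact oracles the classical method finds a dual $\tau$-minimizer in $O(\tau^{-3})$ iterations [Kiw00], [DiG23]; see [LiZ26] for recent refinements. Variants with other descent tests need $O(\tau^{-2})$ iterations [LiM21], also for primal-dual gaps [Lia24]. These bounds involve the distance to a dual solution, and [DiG23, section 2.2] leaves the inexact case open. Our estimate for null steps follows [Kiw00], [DiG23], and the idea of summing the increments of $|x^k|^2$ is taken from the proof of [Kiw06, Thm. 5.4].

Second, the analyses of inexact oracles in [Sol03], [Kiw06], [OSL14], and of primal recovery in [FeK00], are asymptotic. The method of [Sol03] needs errors below a fraction of the stopping tolerance, a restriction that [Kiw06] removes. Our bounds show that a restriction of this kind separates polynomial from exponential behavior.

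Third, rates of primal recovery are known for subgradient methods [NeO09], cutting-plane methods with inexact oracles [GGD23], and augmented Lagrangian methods without multipliers [ACT25]. We know of no earlier upper or lower rate bound for the primal recovery of [Kiw06]. To force long series of null steps, our examples use the maximum-of-coordinates function of Nemirovski and Yudin [NeY83].

Section 2 recalls the method, and section 3 gives the upper bounds. Lower bounds for inexact and exact oracles are proved in sections 4 and 5.

## 2. The method and its stopping tests

At a trial point $y^k$, the oracle yields $z^k:=z(y^k)$, the value $f_y^k:=f_{y^k}$, and the *linearization* $f_k:=\psi_0(z^k)+\langle\cdot,\psi(z^k)\rangle\le f$. Iteration $k$ has a *center* $x^k$ with oracle value $f_x^k$, a *stepsize* $t_k$, and a *model* $\check f_k$, the maximum of a finite *bundle* of affine functions. It computes

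$$y^{k+1}:=\arg\min_S\left\{\phi_k:=\check f_k+\tfrac1{2t_k}|\cdot-x^k|^2\right\}.\tag{2.1}$$

The multipliers of (2.1) are convex weights on the bundle members active at $y^{k+1}$. The corresponding combination is the *aggregate* $\bar f_k$, whose gradient $p_f^k$ satisfies $y^{k+1}=[x^k-t_kp_f^k]_+$. Put

$$p^k:=(x^k-y^{k+1})/t_k,\qquad\beta_k:=f_x^k-\bar f_k(0),\qquad\alpha_k:=\beta_k-\langle p^k,x^k\rangle.$$

Since $p^k\le p_f^k$ and $\langle p_f^k-p^k,y^{k+1}\rangle=0$, we have

$$f_x^k-\alpha_k+\langle p^k,\cdot-x^k\rangle\le\bar f_k\le f\ \text{ on }S,\quad\text{so that}\quad\alpha_k\ge-\epsilon,\tag{2.2}$$

$$v_k:=f_x^k-\check f_k(y^{k+1})=\alpha_k+t_k|p^k|^2,\qquad w_k:=f_x^k-\phi_k(y^{k+1})=\alpha_k+\tfrac12t_k|p^k|^2.\tag{2.3}$$

Combining the points $z^j$ in the same way as the $f_j$ gives $\tilde z^k\in Z$ with $\psi_0(\tilde z^k)\ge\bar f_k(0)$ and $\psi(\tilde z^k)\ge p_f^k$. Hence $\tilde z^k$ is a $\tau$-solution if the *primal-dual test* holds:

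$$\check V_k:=\max\left\{\max_j[-p_f^k]_j,\ \beta_k\right\}\le\tau.\tag{2.4}$$

This test implies that of [Kiw06, Rem. 5.3(iii)] and coincides with it for linear programs, so our bounds apply to both. The *record* $\check V_k^*$ is the least value of $\check V$ so far, and the *record solution* is the first $\tilde z$ that attained it. We also consider the weaker *retrospective test*, which again certifies a $\tau$-solution:

$$\text{some aggregate }\bar f\text{ found so far has }\ \min_j[\nabla\bar f]_j\ge-\tau\ \text{ and }\ \bar f(0)\ge f_x^k-\tau.\tag{2.5}$$

It requires storing only one extra primal point.

The following is [Kiw06, Alg. 2.1] with a normalized start, the aggregation option of its section 4.1, and the stepsize floor $t_{\min}=1$ for its Theorem 5.4.

**ALGORITHM 2.1.**

*Step 0.* Set $x^1:=y^1:=0$, $f_x^1:=f_y^1$, $\check f_1:=f_1$, $t_1:=T_1:=1$, $k:=1$.

*Step 1.* Solve (2.1).

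*Step 2.* Stop if the chosen test, (2.4) or (2.5), holds.

*Step 3 (correction).* If $v_k<-\alpha_k$, i.e., $w_k<0$, multiply $t_k$ by 10, set $T_k:=\max\{T_k,t_k\}$, and return to Step 1. Otherwise set $T_{k+1}:=T_k$.

*Step 4.* Call the oracle at $y^{k+1}$. If $f_y^{k+1}\le f_x^k-\kappa v_k$, make $y^{k+1}$ the center, with value $f_y^{k+1}$ (*descent step*). Otherwise keep the center and its value (*null step*).

*Step 5.* Form the next bundle in one of two ways. *Selection* takes $f_{k+1}$, all members of positive weight, and any earlier linearizations. *Aggregation* takes $f_{k+1}$, $\bar f_k$, and any earlier linearizations or aggregates.

*Step 6.* After a descent step, pick $t_{k+1}\in[t_k,T_{k+1}]$. After a null step, set $t_{k+1}:=t_k$; however, any $t_{k+1}\in[\max\{1,0.1t_k\},t_k]$ is allowed if no correction has occurred at this center and

$$f_x^k-f_{k+1}(x^k)\ge\max\{|p^k|,\alpha_k\}.\tag{2.6}$$

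Continue with iteration $k+1$ at Step 1.

A *run* is any sequence of choices permitted by these rules. At Step 4 we have $w_k\ge0$, so (2.3) gives

$$v_k\ge\max\left\{w_k,\ \alpha_k,\ \tfrac12t_k|p^k|^2\right\}.\tag{2.7}$$

## 3. Upper bounds

Consider a run on a normalized program in which iteration $K$ reaches Step 4. Let $I$ be the set of descent iterations $k<K$. Since $f\ge0$ on $S$, we have $f_y^k\ge-1$ and $-1\le f_x^k\le f_x^1\le1$. Therefore

$$\sum_{k\in I}v_k\le G:=2/\kappa.$$

For $k\le K$, let $\delta_k:=\tau$ if test (2.4) is used, and $\delta_k:=f_x^k-f_x^K+\tau$ if test (2.5) is used. Then $\delta_k\in[\tau,3]$ is nonincreasing. As the test has not been met and $p^k\le p_f^k$, every execution of Step 1 has

$$|p^k|>\tau\quad\text{or}\quad\beta_k>\delta_k.\tag{3.1}$$

We shall control the whole run by the quantities

$$Q_k:=\sum_{i\in I,\,i<k}t_iv_i,\qquad P_k:=8G^2/\tau^2+4Q_k,\qquad P:=P_K.$$

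Below, $C$ denotes absolute constants.

**LEMMA 3.1.** *For $k\le K$ we have $|x^k|^2\le P_k$, $T_k\le5P_k/\delta_k$, and $T_k\le\max\{1,20\epsilon P_k/\tau^2\}$.*

*Proof.* Let $k\in I$. By (2.3), (2.7), and (3.1), either $|p^k|>\tau$ and

$$|x^{k+1}-x^k|=t_k|p^k|\le2v_k/\tau,\tag{3.2}$$

or $\beta_k>\tau$ and

$$|x^{k+1}|^2-|x^k|^2=2t_k(w_k-\beta_k)\le2t_k(v_k-\tau).\tag{3.3}$$

Induction gives $|x^k|\le\frac2\tau\sum_{i\in I,i<k}v_i+(2Q_k)^{1/2}$, so $|x^k|^2\le P_k$.

Suppose iteration $k$ corrects a stepsize $t$, so that $t|p^k|^2/2<-\alpha_k\le\epsilon$. If $|p^k|>\tau$, then $10t<20\epsilon/\tau^2$, which is below both claimed bounds because $P_k\ge32/\tau^2$. Otherwise

$$\delta_k<\beta_k<|p^k||x^k|-\tfrac t2|p^k|^2\le|x^k|^2/(2t).$$

This gives $10t<5P_k/\delta_k$. It also gives $|p^k|^2>\tau^2/P_k$, and hence $10t<20\epsilon P_k/\tau^2$. Both bounds are nondecreasing in $k$, and only corrections raise $T_k$. ∎

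The same argument with $\delta_k=\tau$ shows that every loop between Steps 1 and 3 is finite. We next bound $K$ in terms of $P$.

**LEMMA 3.2.** *We have $K\le C(1-\kappa)^{-2}P^2\tau^{-3}\ln P$. The factor $\ln P$ may be omitted if Step 6 never decreases the stepsize.*

*Proof.* We first count descent steps. At most $2G/\tau^2\le P$ of them have $v_k\ge\tau^2/2$. Each of the others has $|p^k|\le\tau$ by (2.7), so by (3.3) it reduces $|x^k|^2$ by at least $\tau$. By (3.2)–(3.3), the increases of $|x^k|^2$ total at most $4P^{1/2}G/\tau+2Q_K\le2P$. Hence $|I|\le3P/\tau$.

Next, at Step 4,

$$\sigma t_k\le v_k\le13t_k\quad\text{with}\quad\sigma:=\tau^2/(10P).\tag{3.4}$$

If $|p^k|>\tau/(2P^{1/2})$, the left inequality follows from (2.7). Otherwise (3.1) gives $v_k\ge\alpha_k>\tau/2$, while $t_k\le5P/\tau$. For the right inequality, note that $|y^{k+1}-x^k|\le t_k$ and $|y^k-x^k|\le10t_k$, so $v_k\le f_x^k-f_k(y^{k+1})\le2+11t_k$.

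Suppose iteration $k<K$ is a null step and iteration $k+1$ has no correction. The point $y^{k+1}$ minimizes $\bar f_k+|\cdot-x^k|^2/(2t_k)$ on $S$. The 2-Lipschitz function $f_{k+1}-\bar f_k$ exceeds $(1-\kappa)v_k$ there, and $\check f_{k+1}\ge\bar f_k+\lambda(f_{k+1}-\bar f_k)$ for $\lambda\in[0,1]$. Since $t_{k+1}\le t_k$, strong convexity yields

$$w_k-w_{k+1}\ge\min_{d\ge0}\left\{\tfrac{d^2}{2t_k}+\lambda[(1-\kappa)v_k-2d]\right\}=\lambda(1-\kappa)v_k-2\lambda^2t_k.$$

Taking $\lambda:=(1-\kappa)v_k/(13t_k)$, we get

$$w_{k+1}\le w_k-av_k^2/t_k\quad\text{with}\quad a:=(1-\kappa)^2/16.\tag{3.5}$$

Split the iterations into *blocks*, starting a new block whenever the center or $\lfloor\log_2t_k\rfloor$ changes or a correction occurs. In a block with $t_k\in[\bar t/2,\bar t)$, we have $v_k\ge\max\{w_k,\sigma\bar t/2\}$ and $w_k\ge0$. By (3.5), $1/w_k$ grows by at least $a/\bar t$ per iteration, so $w_k\le\sigma\bar t$ after $\lceil1/(a\sigma)\rceil$ iterations. Each further iteration reduces $w_k$ by at least $a\sigma^2\bar t/4$. Thus a block has at most $5/(a\sigma)+2$ iterations.

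At a fixed center, the stepsize is nonincreasing until the first correction and then changes only by corrections. As $1\le t_k\le5P/\tau\le P^2$, each center has at most $C\ln P$ blocks. If the stepsize never decreases, there are at most $|I|+1+2\log_{10}P$ blocks in all. Multiplying these counts by the block length gives both assertions. ∎

**LEMMA 3.3.**

(i) *We have $P\le(8G^2/\tau^2)\exp\left(20\sum_{k\in I}v_k/\delta_k\right)$.*

(ii) *If $\epsilon\le\kappa\tau/800$, then $P\le17G^2/\tau^2$.*

*Proof.* (i) For $k\in I$, Lemma 3.1 gives $P_{k+1}=P_k+4t_kv_k\le P_k(1+20v_k/\delta_k)$.

(ii) Let $T:=T_K$. If $T=1$, then $Q_K\le G$ and we are done, so let $T>1$. For $s\in[1,T)$, consider the first correction that raises the stepsize above $s$, say in iteration $j$. Just before it, $\alpha_j<0$ and $|p^j|^2<20\epsilon/s$. Evaluating (2.2) at $x^K$ and using $f(x^K)\le f_x^K+\epsilon$, we obtain

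$$\kappa\sum_{k\in I:\,t_k>s}v_k\le f_x^j-f_x^K\le\epsilon+2(20\epsilon P/s)^{1/2}.$$

Integrate over $s$ and use $T\le20\epsilon P/\tau^2$ and $\epsilon\le\tau$:

$$Q_K=\int_0^T\sum_{k\in I:\,t_k>s}v_k\,ds\le G+\frac{\epsilon T+4(20\epsilon TP)^{1/2}}\kappa\le G+\frac{100\epsilon}{\kappa\tau}P\le G+\frac P8.$$

Thus $P\le16G^2/\tau^2+8G\le17G^2/\tau^2$. ∎

These lemmas combine to give the upper bounds.

**THEOREM 3.4.** *For $\kappa\in(0,1)$, the number of oracle calls in any run on a normalized program is at most:*

(i) *$C\kappa^{-4}(1-\kappa)^{-2}\tau^{-7}\ln\frac1{\kappa\tau}$ with either test, if $\epsilon\le\kappa\tau/800$. The logarithm may be omitted if Step 6 never decreases the stepsize, in particular if $\epsilon=0$.*

(ii) *$C(1-\kappa)^{-2}\exp(C/(\kappa\tau))$ with test (2.4).*

(iii) *$C(1-\kappa)^{-2}\tau^{-C/\kappa}$ with test (2.5).*

*Proof.* Apply Lemmas 3.2 and 3.3. If $\epsilon=0$, then $\alpha_k\ge0$, so no correction occurs and $t_k\equiv1$. For (ii), $\sum_Iv_k/\delta_k\le2/(\kappa\tau)$. For (iii), each $k\in I$ has $\kappa v_k/\delta_k\le1-\delta_{k+1}/\delta_k\le\ln(\delta_k/\delta_{k+1})$, so $\sum_Iv_k/\delta_k\le\kappa^{-1}\ln(3/\tau)$. ∎

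*Remark 3.5.* For comparison, let $y^1:=0$ and $y^{k+1}:=[y^k-\tau\psi(z^k)]_+$, and let $\bar z$ be the mean of $z^1,\dots,z^K$, as in [NeO09]. Summing

$$|y^{k+1}|^2\le|y^k|^2+2\tau[\psi_0(z^k)-f_y^k]+\tau^2$$

gives $\psi_0(\bar z)\ge\min_kf_y^k-\tau/2$ and $|y^{K+1}|^2\le5\tau K$. Since $\psi(\bar z)\ge-y^{K+1}/(\tau K)$, the point $\bar z$ is a $\tau$-solution once $K\ge5\tau^{-3}$, whatever $\epsilon$ is.

## 4. Lower bounds for inexact oracles

We specify each example by finitely many affine *pieces* $\ell$ on $\mathbb R^n$. The set $Z$ is a simplex with one vertex per piece, and $(\psi_0,\psi)$ is linear, with value $(\ell(0),\nabla\ell)$ at the vertex of $\ell$. Then (1.1) is a linear program, $f$ is the maximum of the pieces, and an oracle may be described by the piece it returns.

In this section $\kappa\le1/2$. We construct a run in which the stepsize grows tenfold every two oracle calls.

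### 4.1. The construction

Fix an integer $J\ge1$, $D_1\in(0,0.1]$, and $\theta\in[0.9,1]$. Put

$$h:=0.4\theta,\quad\gamma:=3-7h,\quad\bar v:=\gamma+20h,\quad D_j:=\theta^{j-1}D_1,\quad m:=10^{J-1},\quad n:=J+m.$$

Thus $0.36\le h\le0.4$, $0.2\le\gamma\le0.48$, and $\bar v\le8.2$. Define levels by $F_J:=D_1$ and $F_j:=F_{j+1}+\kappa\bar vD_j$ for $j<J$. Let $\xi_1,\dots,\xi_J>0$ satisfy $\sum_{i=j}^J\xi_i^2=10D_1h^{j-1}$ for all $j$. With $e_i$ the unit vectors, the centers will be

$$X_j:=5^{j-1}\sum_{i=j}^J\xi_ie_i,\quad\text{for which}\quad|X_j|^2=10^jD_j.$$

For $j<J$, write $X_j=E_j+H_j$ with $H_j:=X_{j+1}/5$. Then $E_j$ is a multiple of $e_j$, $E_j\perp H_j$, and $|H_j|^2=h|X_j|^2$. We use the linear functions

$$s_j:=\frac{\langle X_j,\cdot\rangle}{|X_j|^2},\qquad a_j:=\frac{\langle E_j,\cdot\rangle}{|E_j|^2},\qquad b_j:=\frac{\langle H_j,\cdot\rangle}{|H_j|^2},$$

which for $j<J$ satisfy $s_j=(1-h)a_j+hb_j$ and $b_j=5s_{j+1}$.

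The initial piece is $L:=F_1+10D_1(\kappa-s_1)$. The pieces of *stage* $j<J$ are

$$A_j:=F_j+D_j[-\gamma+3(1-h)a_j-4hb_j],\qquad B_j:=A_j+3(1-h)D_ja_j.$$

With $\eta:=D_J/10$, the pieces of stage $J$ are

$$A_J:=F_J+D_J(s_J-1),\qquad C_i(y):=A_J(y)+\eta-\tfrac12y_{J+i},\quad i=1\colon m.$$

Their gradients include

$$\nabla L=-X_1,\quad\nabla A_j=\frac{3E_j-4H_j}{10^j},\quad\nabla B_j=\frac{6E_j-4H_j}{10^j},\quad\nabla A_J=\frac{X_J}{10^J}.\tag{4.1}$$

All gradients have norm at most 1, all values at the origin lie in $[0,L(0)]$, and the vertex of $A_J$ is feasible. Hence the program is normalized whenever $L(0)\le1$.

Let $W_j:=0.7E_j+1.4H_j$ and $W_j':=0.4E_j+1.4H_j$. The oracle returns $L$ at $0$, $A_j$ at $X_j$, and $B_j$ at $W_j$. At points whose first $J$ coordinates are those of $0.9X_J$, it returns a largest $C_i$. Elsewhere it is exact.

Call a piece *older than stage $j$* if it is $L$ or belongs to a stage $i<j$. The first lemma will show that storing such pieces does not help.

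**LEMMA 4.1.** *If $y\in S$, $y_1=\dots=y_{j-1}=0$, and $s_j(y)\ge3/4$, then each piece older than stage $j$ is at most $F_j+D_j[4-8s_j(y)]$ at $y$.*

*Proof.* For $j=1$, use $10(\kappa-s_1)\le5-10s_1\le4-8s_1$. Assume the claim for $j$, and let $y$ satisfy the hypotheses for $j+1$. At $y$ we have $a_j=0$, $s_j=5hs_{j+1}\ge1.35$, and

$$A_j=B_j=F_j-D_j(\gamma+4s_j)>F_j+D_j(4-8s_j).$$

So it suffices to bound $B_j$. Since $\kappa\bar v-\gamma\le10h$ and $hD_j=0.4D_{j+1}$,

$$B_j=F_{j+1}+D_j(\kappa\bar v-\gamma-20hs_{j+1})\le F_{j+1}+D_{j+1}(4-8s_{j+1}).\qquad∎$$

For $j<J$, the following table lists $(\text{value}-F_j)/D_j$. Its last column is the bound of Lemma 4.1, whose hypotheses hold at all four points.

| point | $(a_j,b_j)$ | $A_j$ | $B_j$ | older pieces at most |
|---|---|---|---|---|
| $X_j$ | $(1,1)$ | $0$ | $3-3h$ | $-4$ |
| $W_j$ | $(0.7,1.4)$ | $-0.9-0.7h$ | $1.2-2.8h$ | $-1.6-5.6h$ |
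| $W_j'$ | $(0.4,1.4)$ | $-1.8+0.2h$ | $-0.6-h$ | $0.8-8h$ |
| $X_{j+1}$ | $(0,5)$ | $-3-13h=-\bar v$ | $-\bar v$ | $4-40h$ |

**LEMMA 4.2.** *The oracle has error at most $2D_1$.*

*Proof.* It is exact at $0$. It is also exact where it returns a largest $C_i$, unless $A_J$ is larger there. In that exceptional case, which requires $y_{J+i}>2\eta$ for all $i$ and does not arise below, we let it return $A_J$ instead. Older pieces are below $A_J$ at all these points by Lemma 4.1.

At $X_j$ and $W_j$ the returned value is at least $F_j$, and the pieces of stage $j$ or older are at most $F_j+2D_j$. For $l>j$, the coordinates $l,\dots,n$ of these points agree with those of $uX_l$ for some $u\in[0,1]$. So a piece of stage $l$ is at most the larger of its values at $0$ and $X_l$, hence at most $F_l+2D_l\le F_j+2D_1$. ∎

**LEMMA 4.3.** *With Step 2 omitted, every run visits the centers $0,X_1,\dots,X_J$ and then makes at least $m$ null steps. Up to that time, all oracle values are at least $F_J$. Each aggregate at $X_j$ is a convex combination of pieces of stage $j$, so $\beta_k=\gamma D_j$ if $j<J$ and $\beta_k\ge0.9D_J$ if $j=J$.*

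*Proof.* We repeatedly use a simple fact. If $y$ solves (2.1) for a part of the bundle, and the other members lie strictly below that part's maximum at $y$, then $y$ solves (2.1) and those members have zero weight.

The first iteration has $y^2=X_1$, $\alpha_1=0$, and $v_1=10D_1$. The oracle value is $F_1=L(0)-\kappa v_1$, so this is a descent step.

Suppose the run has just reached $X_j$, $j<J$, with $t_k=T_k=10^{j-1}$. The bundle consists of $A_j$ and convex combinations of older pieces. By (4.1) and the table, the following three subproblems are solved.

(a) The trial point is $W_j$, with aggregate $A_j$ and $\alpha_k=0$. Since $B_j(W_j)>F_j$, a null step occurs. Since $B_j(X_j)>F_j$, (2.6) fails and the stepsize is unchanged.

(b) The next trial point is $W_j'$, with aggregate $B_j$. Here $v_k=(0.6+h)D_j<(3-3h)D_j=-\alpha_k$, so Step 3 sets $t_k=T_k=10^j$.

(c) The trial point becomes $[X_j-6E_j+4H_j]_+=X_{j+1}$, where older pieces are inactive. Now $v_k=\bar vD_j$ and $t_k|p^k|^2=(1+15h)D_j$, so $\alpha_k=(2-2h)D_j>0$. The oracle value is $F_{j+1}=F_j-\kappa v_k$, which gives a descent step. As $t_k=T_{k+1}$, Step 6 has no choice.

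Thus the run reaches $X_J$ with $t_k=m$. We treat the next $m$ iterations by induction. Each bundle member is a convex combination either of older pieces or of pieces of stage $J$. First solve (2.1) with the latter members only. This subproblem separates, and the first $J$ coordinates of its solution are those of $0.9X_J$.

In this subproblem $w_k\le\eta/2$: equality holds in the first iteration, and each later model majorizes the preceding aggregate. Also $\alpha_k\ge-\eta$, because $C_i(X_J)=F_J+\eta$. Hence

$$v_k=2w_k-\alpha_k\le2\eta=0.2D_J.\tag{4.2}$$

By Lemma 4.1, older pieces are at most $F_J-3.2D_J$ at the solution, so they are inactive in the full subproblem.

Evaluating $\phi_k$ at $0.9X_J+2\eta\sum_{i=1}^me_{J+i}$ gives $w_k\ge\eta/2-2\eta^2>0$, so no correction occurs. Some $C_i$ has not yet been returned, and its coordinate $y^{k+1}_{J+i}$ is zero. Hence the oracle value is $F_J$ and the step is null. Finally, (2.6) fails because $C_i(X_J)>F_J$. ∎

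### 4.2. The primal-dual test

We can now show that Theorem 3.4(ii) has the right order in the exponent.

**THEOREM 4.4.** *Let $\kappa\le1/2$ and $\epsilon\ge20\tau$. There are a normalized linear program and an $\epsilon$-oracle such that, in every run with test (2.4) and for all*

$$k\le0.01\exp\left(\frac1{50\kappa\tau}\right),$$

*we have $\check V_k^*\ge2\tau$, and the record solution violates a constraint by more than $\tau/2$.*

*Proof.* Take $\theta:=1$, $D_1:=10\tau$, and $J:=\lfloor0.009/(\kappa\tau)\rfloor\ge18$. Then $L(0)\le D_1(1+10\kappa J)\le1$, the oracle's error is at most $20\tau$, and $m\ge0.01\exp(1/(50\kappa\tau))$. We have $\check V_1=\xi_1=(60\tau)^{1/2}>2\tau$. Afterwards $\check V_k\ge\beta_k\ge2\tau$ by Lemma 4.3.

By (4.1), each primal aggregate of stage $j\le J-2$ has largest constraint violation

$$\omega_j:=4\cdot5^{j-1}\xi_{j+1}/10^j=(38.4\,\tau\,10^{-j})^{1/2},$$

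and its measure is $\max\{\omega_j,2\tau\}$. Since $\omega_1>2\tau\ge\omega_{J-2}$, the record reaches $2\tau$ at the first $j$ with $\omega_j\le2\tau$, and it is not replaced within the first $m$ iterations. Up to that stage, all violations exceed $2\tau/\sqrt{10}>\tau/2$. ∎

Neither large multipliers nor, for the smallest bundles, a large dimension is needed for an exponential number of calls.

*Remark 4.5.*

(i) Let $\epsilon\ge60\tau$. Take $J:=\lfloor0.009\epsilon/(\kappa\tau)\rfloor$ above, and add the constant piece $L(0)$. Keep the oracle's answers wherever their values are at least $F_J$, and make it exact elsewhere. Since $L(0)-F_J\le10\kappa JD_1\le\epsilon$, this is an $\epsilon$-oracle, and Lemma 4.3 is unaffected. Now the starting point $0$ minimizes $f$ on $S$, yet test (2.4) needs at least $0.01\exp(\epsilon/(50\kappa\tau))$ calls.

(ii) For the two-cut model $\check f_{k+1}=\max\{\bar f_k,f_{k+1}\}$, Theorem 4.4 holds with only $J+2=O(1/(\kappa\tau))$ relaxed constraints and $2J+2$ variables. To see this, replace the $C_i$ by $C_\pm:=A_J+\eta\pm\frac12(y_{J+1}-y_{J+2})$. The larger of them is at least $F_J$ at each trial point of stage $J$, so only the absence of corrections needs a new proof.

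Write the aggregate as $A_J+\pi\eta+\frac g2(y_{J+1}-y_{J+2})$ with $\pi\in[0,1]$. At the trial point, $y_{J+1}-y_{J+2}=-mg/2$, $C_\pm=F_J\mp mg/4$, and $v_k\ge0$. After a null step the newest cut must be active, since otherwise the trial point would not move. Hence (4.2) gives $|g|\le8\eta/m$. If that cut has weight $\lambda$, then $g$ is updated to $(1-\lambda)g\pm\lambda$, so $\lambda\le16\eta/m$. During $m$ iterations, therefore, $\pi\le16\eta<1/2$ and $w_k\ge\eta/2-\pi\eta>0$.

### 4.3. Arbitrary recovery rules

By Theorem 3.4(iii), the retrospective test restores a polynomial bound, of degree $O(1/\kappa)$. No other test or choice of convex weights gives a degree of smaller order.

**THEOREM 4.6.** *Let $\kappa\le10^{-3}$ and $60\tau\le\epsilon\le1/2$. There are a normalized linear program and an $\epsilon$-oracle such that, in every run with Step 2 omitted, $\operatorname{co}\{z^1,\dots,z^k\}$ contains no $\tau$-solution for*

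$$k\le0.1\left(\frac\epsilon{60\tau}\right)^{1/(50\kappa)}.$$

*Proof.* Take $\theta:=1-100\kappa$ and $D_1:=\epsilon/5$, and let $J$ be the largest integer with $D_J\ge12\tau$. Since $-\ln\theta\le112\kappa$, the number $m=10^{J-1}$ is at least the stated bound.

Add the constant piece $F_J+\epsilon$, so that $\psi_0^{\max}\ge F_J+\epsilon$. As in Remark 4.5(i), keep the oracle's answers wherever their values are at least $F_J$, and make it exact elsewhere. This is an $\epsilon$-oracle, Lemma 4.3 still applies, and the new piece is not returned in the first $m$ calls.

Because $\kappa\bar vD_j\le0.1(D_j-D_{j+1})$, the sequence $F_j-0.1D_j$ is nondecreasing. In particular $L(0)\le2D_1$, and the program is normalized.

Let $y^\circ:=X_1/20$. Its coordinates sum to at most $0.05/(1-\sqrt{0.4})<0.14$. We have $L(y^\circ)\le F_1-0.1D_1$. For $j<J$, $a_j(y^\circ)=b_j(y^\circ)\le0.05$, so

$$A_j(y^\circ)\le B_j(y^\circ)\le F_j+D_j(-2.7+6.5h)\le F_j-0.1D_j.$$

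The pieces of stage $J$ are at most $F_J-0.85D_J$ at $y^\circ$. Thus every returned piece is at most $F_J-0.1D_J$ there.

If $z$ is a convex combination of the returned vertices and $\psi_j(z)\ge-\tau$ for $j=1\colon n$, then

$$\psi_0(z)\le F_J-0.1D_J-\langle y^\circ,\psi(z)\rangle\le F_J-1.2\tau+0.14\tau<\psi_0^{\max}-\epsilon-\tau.\qquad∎$$

## 5. A lower bound for exact oracles

Now let $\epsilon=0$, so that $t_k\equiv1$. Fix $\kappa\in(0,1)$ and let $\tau$ be small; implied constants may depend on $\kappa$. Our example leads the center to a distance of order $1/\tau$ and then turns it slightly inward, on a slope of order $\tau^2$. There the run makes order $\tau^{-3}$ descent steps, each costing order $\tau^{-4}$ calls.

Put

$$M:=\lfloor1/(100\tau^2)\rfloor,\qquad\rho:=2\tau M,\qquad\Gamma:=2\tau\rho\in[0.039,0.04],\qquad\lambda:=2/\kappa.$$

Choose $\eta\in[\tau/\rho,2\tau/\rho]$ so that $m:=\kappa/(20(1-\kappa)\eta^2)$ is an integer. Let

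$$q:=\eta(1,-2),\quad d:=|q|^2,\quad b:=\frac1{2m}=\frac{2(1-\kappa)d}\kappa,\quad M':=\left\lceil\frac\rho{8\lambda\eta}\right\rceil,\quad M'':=\left\lfloor\frac\rho{10\eta}\right\rfloor.$$

In $\mathbb R^2$, let $u_0:=0$, $u_1:=(4\rho,0)$, $u_2:=(5\rho,\rho)$, and $u_3:=u_2-M'\lambda q$. Define affine functions $\ell_1,\dots,\ell_4$ by their gradients

$$-2\tau(4,0),\qquad-2\tau(1,1),\qquad\lambda q,\qquad q,$$

and by the conditions $\ell_1(0)=1$ and $\ell_{j+1}(u_j)=\ell_j(u_j)$. The dual variable is $(u,y)\in\mathbb R^2_+\times\mathbb R_+^{mM''+1}$, and the pieces are

$$0,\quad\ell_1(u),\quad\ell_2(u),\quad\ell_3(u),\quad C_i:=\ell_4(u)-\tfrac12y_i,\quad i=1\colon mM''+1.$$

The oracle is exact and breaks ties in favor of the last piece in this list.

Let $F:=\ell_2(u_2)=1-18\Gamma\ge0.28$. At $u=u_2+s(-1,2)$ with $0\le s\le\rho/4$, direct calculation gives

$$\ell_1\le F-\Gamma,\quad\ell_2=F-2\tau s,\quad\ell_3=F-5\lambda\eta s,\quad\ell_4=F+O(\tau),\quad\langle q,u\rangle=\eta(3\rho-5s)>\tau.\tag{5.1}$$

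The points $u_3-rq$ with $0\le r\le M''$ correspond to $s\in[\rho/8,\rho/4]$. At these points,

$$\max\{\ell_1,\ell_2\}\le F-\Gamma/8\quad\text{and}\quad\ell_3\le\ell_4.\tag{5.2}$$

The zero piece makes the program feasible. It is normalized, because $\ell_2(0)=1-12\Gamma$ and $\ell_3(0),\ell_4(0)=F+O(\tau)$.

**LEMMA 5.1.** *Every run reaches the center $(u_3,0)$ without meeting (2.4). The first piece $C_i$ is returned there.*

*Proof.* For $j=1,2,3$, consider the segment $[u_{j-1},u_j]\times\{0\}$. The pieces before $\ell_j$ in the list are strictly below $\ell_j$ on it, except possibly at $u_{j-1}$. This follows from the gradients for $j=2$ and from (5.1) for $j=3$.

The later pieces have shorter $u$-gradients than $\ell_j$ and, by backward induction on $j$, do not exceed it at $u_j$. So they are strictly below it on the segment, except possibly at $u_j$.

Hence the run traverses the three segments by $M$, $M$, and $M'$ descent steps, with aggregate $\ell_j$ on the $j$th. On the first two, $\check V_k\ge2\tau$. On the third, $\beta_k=\lambda\langle q,u\rangle>\tau$. ∎

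Call a piece $C_i$ *fresh* if the center has $y_i=0$.

**LEMMA 5.2.** *Suppose Step 5 uses selection, and let $0\le r<M''$. Suppose the center $(u,y)$ has $u=u_3-rq$, with $rm$ coordinates $y_i$ equal to $b$ and the others zero, and the bundle has exactly one fresh piece. Then (2.4) is not met at this center. Leaving it takes at least $m$ iterations and leads to the same situation with $r+1$ in place of $r$.*

*Proof.* We have $f_x^k=\ell_4(u)$. Suppose the bundle has $j\in[1,m]$ fresh pieces. Let $(u',y')$ be the trial point, and define $\zeta$ by $\check f_k(u',y')=\ell_4(u')-\zeta/2$. If $C_i$ is in the bundle with weight $\nu_i$, the optimality conditions give

$$y_i'=y_i+\nu_i/2=\max\{y_i,\zeta\}.\tag{5.3}$$

The other coordinates of $y$ are unchanged, and one of them is zero, so $f(u',y')\ge\ell_4(u')$. By (5.1)–(5.2), $\ell_3(0)$ and $C_i(0)$ are less than $f_x^k-\tau$. Hence (2.4) fails whenever $\ell_1$ and $\ell_2$ have zero weight.

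First let $j<m$. There are three cases.

(a) Either $\ell_1$ or $\ell_2$ has positive weight. Since $|u'-u|\le8\tau$, (5.2) gives $v_k\ge\Gamma/8-O(\tau)$, whereas $f_x^k-\ell_4(u')=O(\tau)$. So the step is null and $\zeta>\tau$. By (5.3) for a fresh piece, $p_f^k$ has a component $-\zeta$, and (2.4) fails here too.

In the other two cases $u'=u-\mu q$ with $\mu\ge1$. The actual descent is then at most $\mu d$, and $v_k=\mu d+\zeta/2$.

(b) The piece $\ell_3$ has positive weight. Then $v_k\ge\lambda\mu d>\mu d/\kappa$ by (5.2).

(c) Only pieces $C_i$ have positive weight. Then $\mu=1$ and $\sum_i(y_i'-y_i)=1/2>jb$. So (5.3) forces $\zeta>b$, and $v_k>d/\kappa$.

In each case the step is null and $\zeta>0$. By (5.3), all fresh pieces in the bundle have positive weight and are retained. Thus $j$ does not decrease, and it grows by at most 1.

Now let $j=m$. Give weight $1/m$ to each fresh piece in the bundle. Then $u'=u-q$, and every $C_i$ in the bundle has $y_i'=b$ and value $f_x^k-d-b/2=f_x^k-d/\kappa$. By (5.2) and $\lambda>1/\kappa$, the other bundle members are strictly smaller, so this point solves (2.1). The oracle value is $\ell_4(u')=f_x^k-\kappa v_k$, so a descent step occurs. The returned piece is the only fresh piece in the bundle at the new center. ∎

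**THEOREM 5.3.** *For each $\kappa\in(0,1)$ there is $c_\kappa>0$ with the following property. For all small $\tau$, there are a normalized linear program and an exact oracle for which every run with selection, including the run that stores all linearizations, needs at least $c_\kappa\tau^{-7}$ calls to meet (2.4).*

*Proof.* By Lemmas 5.1 and 5.2, at least $mM''$ calls are made. Since $\rho=\Theta(\tau^{-1})$ and $\eta=\Theta(\tau^2)$, we have $m=\Theta(\tau^{-4})$ and $M''=\Theta(\tau^{-3})$. ∎

Inverting the bounds of Theorems 3.4, 4.4, and 5.3 gives the rates announced in section 1.

**COROLLARY 5.4.** *Fix $\kappa$ and $\epsilon$, and omit Step 2. As $k\to\infty$, the supremum of $\check V_k^*$ over all normalized programs, $\epsilon$-oracles, and runs that reach iteration $k$ is $\Theta(k^{-1/7})$ if $\epsilon=0$. It is $\Theta(1/\ln k)$ if $\epsilon>0$ and $\kappa\le1/2$.*

*Remark 5.5.*

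(i) The hard programs, including their dimensions, depend on $\tau$. We claim no lower bound for a fixed number of constraints.

(ii) We have not located the transition within the range $\kappa\tau/800<\epsilon<20\tau$. Nor do we know whether Theorem 4.4 extends to all $\kappa<1$, or to the zigzag searches of [Kiw06, section 4.4].
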